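# The VC dimension of Harmonic Grammar by eliminating constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bane, Riggle and Sonderegger that Harmonic Grammar with $k$ constraints has Vapnik-Chervonenkis dimension $k-1$. If a set of tableaux is shattered, we can force a tie in one of them and still choose the winners of the others freely. The tie is an equation that eliminates one weight, so each tableau uses up a constraint, and a single constraint shatters nothing. The proof quotes no earlier result and makes no use of linear independence or bases. It applies directly to tableaux with any number of candidates.

*Key words:* learnability, Harmonic Grammar, Optimality Theory, VC dimension

## 1. Introduction

In Harmonic Grammar (HG; Legendre et al., 1990), each constraint carries a positive weight, and an input surfaces as the candidate whose weighted violations have the least sum. Optimality Theory (OT; Prince and Smolensky, 1993/2004) decides the same competition by ranking the constraints. A standard measure of the capacity of such models is the Vapnik-Chervonenkis (VC) dimension (Vapnik and Chervonenkis, 1971), which governs how many random examples a learner needs (Blumer et al., 1989). Riggle (2009) found that it is $k-1$ for OT with $k$ constraints. Bane et al. (2010) obtained the same value for HG.

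Bane et al. reduce the problem to tableaux with two candidates and then prove the upper bound twice. The proof in their appendix is the simplest earlier one that we know. It represents each tableau by a difference vector, cites Burges (1998) for the linear independence of shattered vectors, and infers that $k$ such vectors form a basis. The signs of the coordinates of $(1,\ldots,1)$ in this basis then give an impossible choice of winners. Turning a linear relation into an impossible labeling is also the standard method for related classes of linear classifiers (Wenocur and Dudley, 1981; Shalev-Shwartz and Ben-David, 2014, Theorem 9.2; Liu and Li, 2026, Lemma 1).

We instead remove one tableau and one constraint at a time. The idea comes from the classical count of linearly separable dichotomies. Cover (1965) observes that a new point can be added to either side of a dichotomy exactly when some separating hyperplane passes through it, and he uses this to descend one dimension. We need only the forward half of that observation, which we prove, and none of the counting or general position assumptions. Our contribution is to carry out the descent by deleting a weight. The remaining weights are still positive, so the smaller problem is again a problem about HG, and this one step gives the sharp bound.

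Sections 2 and 3 fix the definitions. Section 4 contains the proof and an example. Section 5 compares the proof with its predecessors and treats some variants of the model.

## 2. Background

Fix $k\ge 1$ constraints $c_1,\ldots,c_k$. We represent a *candidate* by its vector of violations $\vec x=(x_1,\ldots,x_k)$. A *tableau* is an indexed family of at least two candidates, possibly infinitely many. A *weighting* is a vector $\vec w$ of $k$ positive reals, and it assigns to $\vec x$ the *penalty* $\vec w\cdot\vec x$. The weighting *selects* $\vec x$ in a tableau if

$$\vec w\cdot\vec x<\vec w\cdot\vec y\qquad\text{for every other candidate }\vec y\text{ of that tableau.}\tag{1}$$

In linguistic applications, violations are non-negative integers. We prove the upper bound for arbitrary real violations and the lower bound with violations in $\{0,1\}$, so the theorem holds under either convention.

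## 3. The Vapnik-Chervonenkis dimension

**Definition 1.** Tableaux $t_1,\ldots,t_n$ are *shattered* if, however one winner is chosen from each, some weighting selects all $n$ winners. The *VC dimension* of HG with $k$ constraints is the largest $n$ for which some $n$ tableaux over $k$ constraints are shattered.

This is the notion used by Bane et al. It includes their formulation in terms of homogeneous arrangements of hyperplanes in the positive orthant: the two open sides of the hyperplane with normal $\vec a$ correspond to the two possible winners of the tableau with candidates $\vec a$ and $\vec 0$.

## 4. The VC dimension of Harmonic Grammar

**Theorem 4.1** (Bane et al., 2010). *HG with $k$ constraints has VC dimension $k-1$.*

*Proof of lower bound.* Let $\vec e_i$ be the candidate with one violation of $c_i$ and no other violations. For each $i<k$, form the tableau with candidates $\vec e_i$ and $\vec e_k$. Set $w_k=2$, and set $w_i=1$ or $w_i=3$ according as $\vec e_i$ is to win or lose. $\square$

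*Proof of upper bound.* Let $t_1,\ldots,t_n$ be shattered. We show that $n\le k-1$ by induction on $k$. If $k=1$, all weightings select the same candidates, so $n=0$. Suppose that $k\ge2$ and $n\ge1$, and fix two candidates $\vec u,\vec v$ of $t_n$.

Choose any winners for $t_1,\ldots,t_{n-1}$. One weighting selects them together with $\vec u$, and another selects them together with $\vec v$. Since the inequalities (1) are linear, every weighting on the segment between these two also selects the chosen winners. Somewhere on that segment $\vec u$ and $\vec v$ tie:

$$\vec w\cdot\vec u=\vec w\cdot\vec v.\tag{2}$$

So the weightings that satisfy (2) suffice to shatter $t_1,\ldots,t_{n-1}$.

As $\vec u\ne\vec v$, we can solve (2) for one of the weights, say $w_k=\sum_{j<k}\lambda_jw_j$, where the $\lambda_j$ depend only on $\vec u$ and $\vec v$. Under these weightings the penalty of any candidate $\vec x$ is therefore

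$$\vec w\cdot\vec x=\sum_{j<k}w_j\,(x_j+\lambda_jx_k).\tag{3}$$

Taking the numbers $x_j+\lambda_jx_k$ as new violations thus turns $t_1,\ldots,t_{n-1}$ into shattered tableaux over $k-1$ constraints. By induction, $n-1\le k-2$. $\square$

On a written tableau, the substitution amounts to adding multiples of one column to the others and then erasing that column. Fig. 1 shows it at work on three tableaux over three constraints.

| tableau | candidate | violations | after tying $t_3$ | after tying $t_2$ |
|---|---|---|---|---|
| $t_1$ | *a* | $(1,0,0)$ | $(1,0)$ | $(1)$ |
| | *b* | $(0,1,0)$ | $(0,1)$ | $(2)$ |
| $t_2$ | *c* | $(3,0,0)$ | $(3,0)$ | |
| | *d* | $(0,0,1)$ | $(1,1)$ | |
| $t_3$ | *e* | $(1,1,0)$ | | |
| | *f* | $(0,0,1)$ | | |

Figure 1: Each tie removes one tableau and one constraint.

Tying *e* with *f* gives $w_3=w_1+w_2$. Tying *c* with *d* then gives $w_2=2w_1$. If the three tableaux were shattered, the one that remains would be shattered too. But in that tableau *b* always loses to *a*.

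## 5. Discussion

The appendix proof of Bane et al. has four ingredients: the reduction to binary tableaux, the independence of shattered vectors, the theorem that $k$ independent vectors span $\mathbb R^k$, and the construction of an impossible choice of winners. None of them appears in §4, which uses only the behavior of a linear function on a segment and the solution of one equation for one unknown. For the lower bound, their recursive choice of weights is replaced by three fixed values. This is the usual coordinate-vector construction for half-spaces, with $w_k$ as the threshold.

The earlier argument can be arranged to avoid citing Burges, as it is in §4 of Bane et al. It then rests on the theorem that $d+1$ vectors in $\mathbb R^d$ are dependent, whose elementary proof is itself an induction eliminating one unknown at a time. Applied directly to the tableaux, such an elimination already finishes the problem, and there is no linear relation left to interpret. What we give up is an explicit formula for a choice of winners that no weighting selects, which the theorem does not require.

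Our proof also shows where the $-1$ comes from. The inductive step works unchanged for non-negative weights and for arbitrary real weights, so only the base case matters. Allowing zero weights changes nothing, since for $k=1$ the zero weighting selects no candidate. If negative weights are allowed, a single weight can produce at most two patterns of winners, one for each sign. The base case becomes $n\le1$, and the induction gives $n\le k$. The $k$ tableaux with candidates $\vec e_i$ and $\vec 0$ attain this bound, using weights $\pm1$. This recovers the value $k$ that Bane et al. give for unrestricted weights.

Finally, Riggle's (2009) theorem follows by the familiar simulation of rankings with exponential weights (see Prince, 2007). Suppose that rankings shatter $n$ tableaux with non-negative integer violations. Keep two candidates from each tableau, and let $M$ bound their violations. Given a ranking, assign the weights $1,M+1,\ldots,(M+1)^{k-1}$ from the lowest constraint to the highest. Since

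$$M\sum_{i=0}^{j-1}(M+1)^i<(M+1)^j,$$

each comparison is decided by the highest constraint on which the two candidates differ, just as it is under the ranking. Weightings therefore shatter these $n$ pairs, and $n\le k-1$. Conversely, rankings shatter the $k-1$ tableaux of our lower bound, because each $c_i$ with $i<k$ can independently be placed above or below $c_k$. The same induction thus accounts for the value $k-1$ in both models.
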